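# Coarse Grades Are Optimal Scoring Mechanisms in Causal Strategic Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

A score that relies on proxies of an outcome predicts well, but it draws effort away from improving that outcome. Yan, Gupta and Lipton (2023) posed the problem of finding the Pareto front between risk and improvement on a general causal graph. We determine this front over *all* measurable scoring mechanisms, for quadratic costs, in the regime where manipulation is small relative to the spread of the population. The optimal mechanism rounds the Bayes predictor to evenly spaced grades and breaks ties with a causal score. In linear Gaussian models, the front is an explicit curve that depends on the graph and the costs through only two numbers. Grading attains this curve at every noise level, and no mechanism beats it by more than a dimension-free error that vanishes as the noise grows. Linear rules are worse by an unbounded factor. We also obtain the exact small-budget optimum for nonlinear additive noise models in which the outcome enters its children linearly.

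## 1 Introduction

An institution that scores people is making a prediction and setting an incentive at the same time. The two roles conflict when good predictors lie downstream of the outcome. Weight on such a proxy lowers the prediction error, and it also rewards effort that leaves the outcome unchanged.

Yan, Gupta and Lipton (2023) formalize this conflict as *Causal Strategic Prediction*. Their goal is the set of mechanisms that are Pareto optimal for risk and improvement. They show how to learn the causal model from deployments, and they leave the front itself as an offline optimization problem. Their analysis of linear rules suggests that the conflict can be severe when the outcome is noisy.

This leaves open what an optimal mechanism looks like, and how much of the conflict is due to linearity. The question is one of multidimensional screening. A mechanism is an arbitrary function on $\mathbb R^n$, and it moves both the features and the outcome that it is meant to predict.

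### 1.1 Paper Contributions

We first show that rounding protects improvement on every additive noise model and under general costs (Section 4). Its price in accuracy is controlled by how far individuals can move, whatever the noise in the outcome.

Our main result is that rounding is optimal, including the constant (Section 5). For linear Gaussian models on arbitrary graphs with quadratic costs, we give an explicit curve $F$, a graded rule that attains it, and an asymptotically matching lower bound for every mechanism. The lower bound assumes no continuity or monotonicity, and it covers lotteries over mechanisms. Along $F$, a small gain $\delta$ in improvement costs excess risk of order $\delta^3$. Under a linear rule, it costs at least a constant times $\delta^2$ times the noise variance.

Finally, we extend the solution to nonlinear models in the limit of small budgets (Section 6).

## 2 Related Works

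### 2.1 Gaming and Improvement

Hardt et al. (2016) treat manipulation as gaming, and Miller et al. (2020) separate gaming from improvement in causal terms. Kleinberg and Raghavan (2020) show that linear rules suffice to incentivize effort in their model, which has no prediction objective. Shavit et al. (2020) optimize improvement and risk over linear rules. Efthymiou et al. (2025) and Shrivastava et al. (2026) study linear classifiers.

Nonlinear rules appear in Ahmadi et al. (2022), who study binary classification, and in Xie and Zhang (2024), whose agents respond to local approximations of the rule. The closest work is Yan et al. (2023), whose model and objectives we adopt. To our knowledge, the front over unrestricted mechanisms was not known even for their three-node example.

### 2.2 Coarse Scores and Screening

Frankel and Kartik (2022) and Ball (2025) show how linear scores should be reweighted when data are manipulable. Coarse grades are known to help in status contests (Dubey and Geanakoplos, 2010) and in voluntary certification (Harbaugh and Rasmusen, 2018). Here they help for a different reason: they free budget for improvement.

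We borrow three general ideas. The random offset in our rule is dithering (Schuchman, 1964). The tie-breaker uses the standard single-crossing construction from screening. Certifying a multidimensional mechanism by a dual solution is in the spirit of Rochet and Choné (1998) and Daskalakis et al. (2017), although their duals concern quasilinear utilities and are not used here.

## 3 Causal Strategic Prediction

Consider an admissions committee that converts its best prediction into a letter grade. An applicant secures the highest grade within reach, and usually has some budget left over. If ties within a grade are broken by the causes of research ability, that leftover goes into improvement. We ask whether any other mechanism can do better.

**Setup.** The features $X\in\mathbb R^n$ and the outcome $Y$ follow an additive noise structural causal model (SCM) on a DAG, with independent noises $U_1,\dots,U_n,U_Y$. In particular, $Y=g_Y(X_{\mathrm{pa}(Y)})+U_Y$. We assume that $Y$ and $U_Y$ are square integrable.

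An individual adds $a_i$ to the structural equation of each $X_i$, subject to $c(a;x)\le b$. The individual chooses $a$ to maximize the score $f(\tilde X)$, where $(\tilde X,\tilde Y)$ are the resulting variables.

A *mechanism* is any Borel function $f:\mathbb R^n\to\mathbb R$ together with a Borel selection of best responses. Individuals who have the same features and face the same optimization problem break ties in the same way. A *lottery* draws a mechanism and announces it before individuals respond.

**Objectives.** Let $m(x)=\mathbb E[Y\mid X=x]$ and $R_0=\mathbb E(Y-m(X))^2$. The excess risk and the improvement are
$$\mathcal R(f)=\mathbb E(f(\tilde X)-\tilde Y)^2-R_0,\qquad \mathcal I(f)=\mathbb E\tilde Y-\mathbb EY .$$

### 3.1 Best Response under Quadratic Cost

Except in Section 4, we take $c(a)=\sum_i c_ia_i^2$ with $c_i>0$, and rescale the features so that $c_i=1$. We also assume that $Y$ enters its children linearly:
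$$X_i=g_i(X_{\mathrm{pa}(i)})+\alpha_iY+U_i,$$
where $\mathrm{pa}(i)$ lists the parents that are features.

Define new coordinates by the triangular bijection
$$z_i=x_i-g_i(x_{\mathrm{pa}(i)})-\alpha_i\,g_Y(x_{\mathrm{pa}(Y)}).$$
Then $Z_i=U_i+\alpha_iU_Y$, and manipulation is the translation $\tilde Z=Z+a$. We regard all functions of $x$ as functions of $z$.

Write $G(z)$ for $g_Y$ and set $\Xi(z)=\mathbb E[U_Y\mid Z=z]$, so that $m=G+\Xi$. The function $G$ depends only on the coordinates of ancestors of $Y$. By independence, $\Xi$ depends only on those of its children. Hence their gradients, where they exist, are orthogonal.

Let $a(z)$ be the best response, and let $V(z)=\max_{|a|^2\le b}f(z+a)$ be the score obtained. Conditioning on $Z$ gives
$$\mathcal R(f)=\mathbb E\big[V(Z)-G(Z+a(Z))-\Xi(Z)\big]^2,\qquad \mathcal I(f)=\mathbb E\big[G(Z+a(Z))-G(Z)\big].\tag{1}$$

## 4 General Graphs

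Fix a width $h>0$ and an offset $\theta$. The points of $\theta+h\mathbb Z$ are the *thresholds*. Let $\lfloor y\rfloor_\theta$ be the largest threshold not exceeding $y$, and let $\{y\}_\theta=y-\lfloor y\rfloor_\theta$. Let $I^*$ be the improvement obtained when every individual maximizes their own outcome.

**Proposition 1.** *Consider any additive noise model with continuous structural functions and continuous $m$, and any cost whose feasible sets are compact and contain $0$. Suppose that $m$ and $g_Y$ each vary by at most $d$ over each individual's reachable set. For $\theta$ uniform on $[0,h]$ and $0<\varepsilon<h/2$, the rule*
$$f=\lfloor m\rfloor_\theta+h/2+\varepsilon\tanh g_Y$$
*has improvement at least $I^*-d^2/h$ and root mean squared error at most $\sqrt{R_0}+h/2+2d+\varepsilon$.*

*Proof.* The rule is upper semicontinuous, so best responses exist. With probability at least $1-d/h$, all points that a given individual can reach have the same grade. That individual then maximizes $g_Y$. Otherwise, at most $d$ is lost. Finally, $f(\tilde X)-\tilde Y$ differs from $m(X)-Y$ by at most $h/2+2d+\varepsilon$. ∎

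## 5 The Optimal Mechanism under Linear SCM and Quadratic Cost

Rescale so that $b=1$. By the *linear model* we mean (1) with $G$ and $\Xi$ affine, with orthogonal gradients $\beta$ and $\xi$, and with $Z$ having a $C^1$ density $p$ such that
$$\kappa=\sup_{|u|=1}\int|\partial_up|<\infty .$$
Every nondegenerate linear Gaussian SCM is of this form, on any graph. In that case $\kappa=\sqrt{2/\pi}/\sigma$, where $\sigma^2\ge\min_i\operatorname{var}(U_i)$ is the least eigenvalue of $\operatorname{cov}(Z)$.

Set
$$\mu=|\beta|,\qquad\gamma=|\xi|,\qquad w=\beta+\xi,\qquad W=|w|=\sqrt{\mu^2+\gamma^2}.$$
The predictor $m$, shifted by a constant, has zero excess risk. It induces the action $a^*=w/W$ and the improvement $I_0=\mu^2/W$, whereas $I^*=\mu$. There is no tradeoff if $\mu\gamma=0$, so we assume $\mu,\gamma>0$.

### 5.1 The Graded Rule

Relative to $a^*$, an action $a$ has *gain* $j(a)=\beta\cdot(a-a^*)$ and *sacrifice* $q(a)=w\cdot(a^*-a)$. The largest gain available at sacrifice at most $s$ is
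$$\phi(s)=\begin{cases}\dfrac{\mu}{W^2}\Big(\gamma\sqrt{s(2W-s)}-\mu s\Big),&0\le s\le\bar s:=W-\mu,\\[2mm] \bar\phi:=\mu-I_0,&s\ge\bar s.\end{cases}$$
For $s\le\bar s$, it is attained only at the unit vector $a_s$ with sacrifice $s$ on the arc from $a^*$ to $\beta/\mu$. The function $\phi$ is concave, and is $C^1$ on $(0,\infty)$. On $[0,\bar s]$ it is strictly concave and strictly increasing. Let $\psi(s)=s+\phi(s)$ and $\rho=\psi^{-1}$.

For $h\ge0$ and $H\in\mathbb R$, let $S$ be uniform on $[0,h]$ and let $J=\min\{\phi(S),H-S\}$. For $\delta<\bar\phi$ and $\lambda>0$, define
$$F(\delta)=\min_{h,H}\{\operatorname{var}(S+J):\mathbb EJ\ge\delta\},\qquad \Lambda(\lambda)=\min_{h,H}\{\operatorname{var}(S+J)-\lambda\,\mathbb EJ\}.\tag{2}$$
Lemma 5 shows that the minima exist, and that the minimizers for $\Lambda$, and for $F$ when $\delta>0$, satisfy $0<h<H$.

**Mechanism.** For $0<h<H$ and $0<\varepsilon<h/2$, the *graded rule* is
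$$f=\lfloor m\rfloor_\theta+c_*+\varepsilon\tanh\!\big(g_Y+\Gamma(\{m\}_\theta)\big),\tag{3}$$
where
$$c_*=I_0-W+\mathbb E[S+J],\qquad \Gamma(o)=\int_0^o\phi'(\rho(H-y))\,dy .$$
Under this rule, $S$ is an individual's slack after securing the best reachable grade, and $J$ is their gain. The term $\Gamma$ holds back the gain of those whom rounding has already underrated the most.

### 5.2 Optimality among All Mechanisms

**Theorem 2.** *In the linear model, the following hold.*

1. *Let $0<\delta<\bar\phi$, and let $(h,H)$ attain $F(\delta)$. The graded rule with a uniform offset has $\mathcal I\ge I_0+\delta$ and $\mathcal R\le(\sqrt{F(\delta)}+\varepsilon)^2$.*

2. *Every mechanism, and every lottery over mechanisms, satisfies*
$$\mathcal R\ \ge\ F\big(\mathcal I-I_0-2\kappa\bar\phi\big)-3\kappa\bar\phi^2 .$$

3. *For every $\lambda>0$, the infimum over deterministic mechanisms satisfies*
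$$\Lambda(\lambda)-\kappa\bar\phi\,(2\lambda+3\bar\phi)\ \le\ \inf_f\big\{\mathcal R(f)-\lambda(\mathcal I(f)-I_0)\big\}\ \le\ \Lambda(\lambda).$$

Multiplying all noises by a growing common factor leaves $\mu$, $\gamma$ and $F$ unchanged, and sends $\kappa$ to zero. Thus $F$ is exactly the limiting Pareto front. It is also exactly the best guarantee that holds at every noise scale.

**Proof Sketch.** Suppose that an individual gains at least $\phi(r)$. Their destination is also reachable from a whole segment of other types, along which $m$ falls by $r$. The direction of this segment depends only on $r$. Along it, the overprediction $V-m$ must rise.

On each line in that direction, every run of high-gain individuals is therefore followed by overrated individuals with lower gain. This gives a family of inequalities that hold for all mechanisms. We combine them with weights for which the graded rule is tight. The full proof is in Appendices A and B. ∎

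**Corollary 3.** *The two ends of the front satisfy*
$$F(\delta)\sim\frac{32\,W^3}{81\,\mu^2\gamma^2}\,\delta^3\quad(\delta\downarrow0),\qquad F(\delta)\sim\frac{\big(\int_0^{\bar s}(\bar\phi-\phi)\big)^2}{12\,(\bar\phi-\delta)^2}\quad(\delta\uparrow\bar\phi).$$
*In a linear Gaussian SCM, every nonconstant affine rule with $\mathcal I\ge I_0+\delta$, $\delta>0$, has $\mathcal R\ge\sigma^2\delta^2/4$.*

For fixed $\delta$, the ratio between the excess risk of these affine rules and $F(\delta)$ therefore grows without bound as the noise is scaled up. The proof is in Appendix C.

## 6 Optimal Mechanisms under Nonlinear SCMs

We return to the nonlinear models of Section 3.1, with noises that need not be Gaussian. Fix $\lambda>0$. At a point $z$, put $\mu=|\nabla G(z)|$ and $\gamma=|\nabla\Xi(z)|$. Let $\Lambda^*(z)$ be the value of $\Lambda(\lambda)-\lambda I_0$ for these two numbers, with $\Lambda^*(z)=-\lambda\mu$ if $\mu\gamma=0$.

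**Theorem 4.** *Suppose that $Z$ has a continuous density, and that $G$ and $\Xi$ are $C^1$ with bounded gradients. Then*
$$\lim_{b\to0}\ \inf_f\left\{\frac{\mathcal R(f)}{b}-\lambda\,\frac{\mathcal I(f)}{\sqrt b}\right\}=\mathbb E\,\Lambda^*(Z).$$
*The limit is approached by deterministic rules that are graded piecewise.*

**Proof Sketch.** We work on cells that are large relative to an individual's reach, but small enough that the model is nearly linear. Theorem 2 applies on each cell, and few individuals can cross between cells. The full proof is in Appendix D. ∎

## 7 Discussion

**What must be discovered.** In the linear model, deploying $m$ once shifts the mean of $m$ by $W$ and the mean of $Y$ by $\mu^2/W$. The natural distribution and this one deployment therefore determine all of $F$, without knowledge of the graph or the cost coefficients. Implementing (3) requires, in addition, only $g_Y$.

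**The role of linearity.** Proposition 2 of Yan et al. (2023) gives an instance in which risk $o(\epsilon)$ forces improvement $O(\epsilon)$. Its proof treats linear rules, and that restriction is necessary. In their instance, $\mu=1$, $\gamma\sim1/\epsilon$ and $R_0\le\epsilon^2$, so $\phi(s)\sim\sqrt{2\epsilon s}$ for $s\le1$. By Lemma 6, the graded rule with $h=\epsilon^{2/3}$ and $H=\psi(h)$ has total risk $O(\epsilon^{4/3})$ and improvement $\Omega(\epsilon^{5/6})$.

## 8 Future Work

Our lower bound is informative when $\kappa$ is small. The exact front remains open when individuals can move across most of the population. The lower bound also uses homogeneous quadratic costs, through Lemma 7, and other costs may favor other mechanisms. Finally, the model has hard budgets and exact best responses, which is why a tiny tie-breaker can direct leftover effort. If unspent effort had value, the tie-breaker would need to be larger.

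## Appendix A: Deferred Material on the Graded Rule

Given $\lambda$ and $H$, define
$$L(t,s)=\min_{j\le\phi(s)}\Big\{\big(H-\tfrac\lambda2-t-j\big)^2-\lambda j\Big\}=(H-t-\phi(s))_+^2-\lambda(H-t)+\tfrac{\lambda^2}4 .$$
The minimum is attained only at $j=\min\{\phi(s),H-t\}$. The function $L$ is jointly convex. Put $D(s)=(H-\psi(s))_+$.

**Lemma 5.** *The minima in (2) are attained.*

*(a) For each $0<\delta<\bar\phi$, there is $\lambda>0$ with $F(\delta)=\Lambda(\lambda)+\lambda\delta$. Every minimizer for $F(\delta)$ is a minimizer for this $\Lambda(\lambda)$ and has $\mathbb EJ=\delta$.*

*(b) We have $\Lambda=\Lambda(\lambda)<0$, and every minimizer has $0<h<H$. Without changing $J$, we may choose $H$ so that*
$$\int_0^h(2D(s)-\lambda)\,ds=0,\qquad L(h,h)=\frac1h\int_0^hL(s,s)\,ds=\Lambda.\tag{4}$$

*Proof.* For small $h$ and $H=\psi(h)$, the variance is $O(h)$ and $\mathbb EJ$ is of order $\sqrt h$. Hence $\Lambda<0$. Also, $F(\delta)=0$ for $\delta\le0$, by taking $h=H=0$.

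In all remaining cases we may restrict to $\mathbb EJ\ge0$, and hence to $h/2\le H\le\psi(h)$. There the variance tends to infinity with $h$, while $\mathbb EJ\le\bar\phi$. The minima exist by compactness.

(a) Allow any bounded gain schedule $j(S)\le\phi(S)$ in place of $J$. This does not lower the value. Indeed, choose $H$ with $\mathbb EJ=\mathbb Ej$. Then $|H-S-J|\le|H-S-j|$ pointwise, so $\operatorname{var}(S+J)\le\operatorname{var}(S+j)$.

Write $S=hT$ with $T$ uniform on $[0,1]$, and regard $j$ as a function of $T$. The enlarged program is jointly convex in $(h,j)$, so $F$ is convex. For $\delta>0$, a minimizer has $h,H>0$, so $F(\delta)>0=F(0)$. A supporting slope $\lambda$ at $\delta$ is therefore positive. The claims follow from $\Lambda(\lambda)=\min_{\delta'}\{F(\delta')-\lambda\delta'\}$.

(b) For any schedule $j$, put $H=\mathbb E[S+j]+\lambda/2$. With $L$ and $J$ defined by this $H$,
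$$\operatorname{var}(S+j)-\lambda\mathbb Ej\ \ge\ \mathbb EL(S,S)\ \ge\ \operatorname{var}(S+J)-\lambda\mathbb EJ .$$
The first inequality is strict unless $j=J$ almost surely. The second holds for every $H$. So a minimizer, with $H$ reset in this way, keeps its schedule and minimizes $\mathbb EL(S,S)$ over $(h,H)$.

Since $\Lambda<0$, we have $h>0$, and the first-order conditions are (4). Finally, $L(h,h)<0$ forces the gain at $s=h$ to be positive. Thus $H>h$, both before and after the reset. ∎

**Lemma 6.** *Under (3), individual $z$ has a unique best response. Its gain is $J=\min\{\phi(S),H-S\}$, where $S=\{m(z)+W\}_\theta$. The residual in (1) is within $\varepsilon$ of $c_*+W-I_0-S-J$.*

*Proof.* Since $2\varepsilon<h$, the individual takes the highest reachable grade, which is $m(z)+W-S$. The actions that reach it are those with $q(a)\le S$. Among these, the individual maximizes $j(a)+\Gamma(S-q(a))$.

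Because $\Gamma$ is nondecreasing, an action with $q(a)>\bar s$ is strictly worse than $\beta/\mu$. The individual therefore chooses some $a_q$, and maximizes $\phi(q)+\Gamma(S-q)$ over $0\le q\le\min\{S,\bar s\}$. In the interior, the derivative is
$$\phi'(q)-\phi'(\rho(H-S+q)).$$
It has the sign of $\rho(H-S+q)-q$, which is the sign of $H-S-\phi(q)$. This identifies the unique maximizer and its gain. The residual is $V(z)-m(z)-I_0-J$, which gives the last claim. ∎

For a uniform offset, $S$ is uniform on $[0,h]$ for every $z$. This proves part 1 of Theorem 2. For the upper bound in part 3, take a minimizer for $\Lambda(\lambda)$, fix an offset that is at least as good as the average, and let $\varepsilon\to0$.

## Appendix B: Deferred Material on the Lower Bound

Fix $\lambda>0$, a pair $(h,H)$ as in Lemma 5(b) satisfying (4), and an arbitrary mechanism. In this appendix, $x$ denotes a scalar. Define
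$$j(z)=j(a(z)),\qquad t(z)=H-\tfrac\lambda2-\big(V(z)-m(z)-I_0\big),$$
and, for $r>0$,
$$\omega_r(t)=2\phi'(r)\,(H-t-\phi(r))_+ .$$
Then $\omega_r=0$ for $r\ge\bar s$, and
$$L(t,s)=L(t,\infty)+\int_s^\infty\omega_r(t)\,dr.\tag{5}$$

The residual in (1) equals $H-\lambda/2-t-j$. Apply the definition of $L$ with the least $s\ge 0$ for which $j\le\phi(s)$. This gives
$$\mathcal R-\lambda(\mathcal I-I_0)\ \ge\ \mathbb E\Big[L(t,\infty)+\int_0^{\bar s}\omega_r(t)\,\mathbf 1\{j<\phi(r)\}\,dr\Big],\tag{6}$$
where $t=t(Z)$ and $j=j(Z)$.

### B.1 Constraints Satisfied by Every Mechanism

**Lemma 7.** *Let $0<r<\bar s$ and $u_r=(a_r-a^*)/r$. If $j(z)\ge\phi(r)$, then $t(z+xu_r)\le t(z)-x$ for all $x\in[0,r]$.*

*Proof.* Let $a=a(z)$ and $d=a-a_r$. Then $\beta\cdot d\ge0$.

Write $a_r=p_1a^*+p_2\beta$ with $p_1,p_2>0$. Since $a^*\cdot\beta\ge0$ and $|a_r|=1$, we have $p_1\le1$. Now $|a|\le1$ gives
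$$0\ \ge\ |d|^2+2d\cdot a_r\ \ge\ p_1\big(|d|^2+2d\cdot a^*\big).$$
Hence $|a-ru_r|=|d+a^*|\le1$. By convexity, $|a-xu_r|\le1$ for all $x\in[0,r]$.

Thus $z+xu_r$ can reach $z+a$, and so $V(z+xu_r)\ge V(z)$. The claim follows because $w\cdot u_r=-1$. ∎

For Borel functions $\omega,\chi\ge0$ on $\mathbb R$, say that $\omega$ *pays for* $\chi$ at length $r$ if there is a nonincreasing $\eta\ge0$ such that
$$\chi+\eta\le\omega,\qquad \int_v^\infty\chi\le\int_{v-r}^v\eta\quad\text{for all }v\in\mathbb R.\tag{7}$$
This relation is preserved under nonnegative sums and mixtures, under increasing $\omega$, and under decreasing $\chi$.

**Lemma 8.** *Let $0<r<\bar s$. If $\omega$ pays for an integrable $\chi$ at length $r$, then*
$$\mathbb E\big[\omega(t)\mathbf 1\{j<\phi(r)\}\big]\ \ge\ \mathbb E\chi(t)-\frac\kappa r\|\chi\|_1 .$$

*Proof.* Call $z$ *good* if $j(z)\ge\phi(r)$, and *bad* otherwise. Since $\omega\ge\chi+\eta$, it suffices to prove
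$$\mathbb E[\chi(t)\mathbf 1_{\rm good}]\le\mathbb E[\eta(t)\mathbf 1_{\rm bad}]+\frac\kappa r\|\chi\|_1.\tag{8}$$

Restrict to a line $x\mapsto z+xu_r$, and to a bounded interval $Q$ of values of $x$. Group the good points of $Q$ into clusters by linking points at distance less than $r$. There are finitely many clusters.

Two points $x<x'$ of a cluster $C$ are joined by an increasing chain with steps less than $r$. By Lemma 7,
$$t(x')\le t(x)-(x'-x).$$
So $t$ has a 1-Lipschitz inverse on $t(C)$. With $v=\inf_Ct$, this gives
$$\int_C\chi(t(x))\,dx\le\int_v^\infty\chi .$$

Let $x_C=\sup C$. Apply Lemma 7 at points of $C$ tending to $x_C$. We obtain $t(x_C+y)\le v-y$ for $0<y<r$, and in particular $v$ is finite.

Unless $C$ is the last cluster, the gap $(x_C,x_C+r)$ lies in $Q$ and consists of bad points. The integral of $\eta(t)$ over this gap is at least $\int_{v-r}^v\eta$, which covers the contribution of $C$ by (7). The gaps are disjoint, and the last cluster contributes at most $\|\chi\|_1$. Hence
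$$\int_Q\chi(t)\mathbf 1_{\rm good}\,dx\le\int_Q\eta(t)\mathbf 1_{\rm bad}\,dx+\|\chi\|_1.\tag{9}$$

On almost every such line, $p$ and its derivative are integrable. Each set $\{p>y\}$ with $y>0$ is then a union of bounded intervals. By the one-dimensional coarea formula, the number of these intervals integrates over $y$ to $\frac12\int|\partial_{u_r}p|\,dx$.

Apply (9) to each interval, integrate over $y$, and then integrate over the lines. The total error is at most $\frac12|u_r|\kappa\|\chi\|_1$. Since $|u_r|\le2/r$, this proves (8). ∎

### B.2 Three Ways to Pay

For $0<y<h$, let $\tau_y$ be the triangular probability density on $[0,h]$ with mode $y$. Its slopes are $2/(hy)$ and $-2/(h(h-y))$. Put $n_y=y(h-y)/2$. Then $n_y\tau_y$ is the Green function of $-d^2/dt^2$ on $[0,h]$ with zero boundary values.

**Lemma 9.** *The following hold at length $r$.*

*(a) A nonincreasing $\omega\ge0$ that vanishes for large $t$ pays for $\omega(t)-\omega(t+r)$.*

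*(b) If $Q\subseteq[0,h]$ is a closed interval with $|Q|\ge r$, then $\mathbf 1\{t\le h\}$ pays for $(r/|Q|)\mathbf 1_Q$.*

*(c) Let $r<h$ and $0<y\le h-r$. Then $\omega(t)=\min\{h-r,(h-t)_+\}$ pays for $n_r(\tau_r+\tau_y)$. For $y=h-r$, this function equals $\omega(t)-\omega(t+r)$.*

*Proof.* Take $\eta=\omega-\chi$. Condition (7) then holds provided that $\omega-\chi$ is nonnegative and nonincreasing, and that
$$\int_u^\infty\chi\le\int_u^{u+r}\omega\quad\text{for all }u.\tag{10}$$
In (a), we have $\eta(t)=\omega(t+r)$, and (10) is an equality. In (b), both conditions hold for the smaller function $\omega=\mathbf 1\{t\le\max Q\}$.

In (c), the identity for $y=h-r$ holds because both sides equal $(\min\{t,r,h-r,h-t\})_+$. For smaller $y$, the density $\tau_y$ is stochastically smaller than $\tau_{h-r}$. This gives (10).

The slopes of $n_r\tau_r$ are $(h-r)/h$ on $(0,r)$ and $-r/h$ on $(r,h)$. The slope of $n_r\tau_y$ is always at least $-(h-r)/h$. Thus $\chi'\ge0=\omega'$ on $(0,r)$, and $\chi'\ge-1=\omega'$ on $(r,h)$. So $\omega-\chi$ is nonincreasing. It vanishes for $t\ge h$, and hence is nonnegative. ∎

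### B.3 Main Lemma

**Lemma 10.** *There are jointly measurable functions $\chi_r(t)$ such that $\omega_r$ pays for $\chi_r$ at length $r$, and*
$$P(t):=L(t,\infty)+\int_0^\infty\chi_r(t)\,dr-\Lambda\ \ge\ 0\qquad\text{for all }t\in\mathbb R .$$

*Proof.* Put $A=H-h>0$ and
$$k(r)=\omega_r(h)=2\phi'(r)(A-\phi(r))_+ .$$
The function $k$ is nonincreasing and integrable, and it is positive near $0$. Let
$$\omega_r^0=(\omega_r-k(r))_+,\qquad \chi_r^0(t)=\omega^0_r(t)-\omega^0_r(t+r).$$
Then $\omega_r\ge\omega_r^0+k(r)\mathbf 1\{t\le h\}$, with equality for $t\le h$. By Lemma 9(a), $\omega^0_r$ pays for $\chi^0_r$.

**Step 1: The remaining deficit.** For $t\le h$, define
$$B(t)=\Lambda-L(t,\infty)-\int_0^\infty\chi^0_r(t)\,dr-\int_h^\infty k(r)\,dr .$$
By (5),
$$B(t)=\Lambda-L(t,0)+\int_0^hk(r)\,dr+\int_0^\infty\omega_r^0(t+r)\,dr.\tag{11}$$
We claim that
$$B(0)=B(h)=0,\qquad\int_0^hB=M:=\int_0^hr\,k(r)\,dr>0.\tag{12}$$

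First, $B(h)=\Lambda-L(h,h)=0$.

Next, $B(0)=\Lambda-L(0,0)+\int_0^h\omega_r(r)\,dr$. This vanishes by (4), because
$$\frac d{ds}L(s,s)=\lambda-2D(s)-\omega_s(s).$$

Finally, (4) and (5) give
$$h\Lambda=\int_0^hL(t,0)\,dt-\int_0^h\!\!\int_r^h\omega_r(t)\,dt\,dr .$$
The last term of (11) integrates over $[0,h]$ to $\int_0^h\int_r^h(\omega_r(t)-k(r))\,dt\,dr$. Hence
$$\int_0^hB=h\int_0^hk(r)\,dr-\int_0^h(h-r)k(r)\,dr=M .$$

**Step 2: The shape of the deficit.** Differentiating (11) gives the locally absolutely continuous function
$$B'(t)=2(H-t)-\lambda-2\phi\big(\min\{h-t,\ \rho(H-t)\}\big).\tag{13}$$
Where $\phi(h-t)\ge A$, this equals $2\rho(H-t)-\lambda$, which is decreasing. Where $\phi(h-t)<A$, we have $B''(t)=2(\phi'(h-t)-1)$.

Let $(0,r_1)$ be the interval on which both $\phi<A$ and $\phi'>1$. Then $B$ is concave on $(-\infty,h-r_1]$ and convex on $[h-r_1,h]$. By (12), $B$ is not convex on $[0,h]$, so $r_1<h$.

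On $[0,h]$, Green's formula reads
$$B=\int_0^h(-B''(y))\,n_y\tau_y\,dy .$$
The part with $y<h-r_1$ is a positive multiple of a density $\hat\tau=\int\tau_y\,\nu(dy)$, where $\nu$ is a probability measure on $(0,h-r_1)$. The other part is $-\int_0^{r_1}2(\phi'(r)-1)n_r\tau_{h-r}\,dr$. Comparing total masses yields
$$B=M\hat\tau+\int_0^{r_1}\Delta_r\,dr\quad\text{on }[0,h],\qquad\Delta_r:=2(\phi'(r)-1)\,n_r\,(\hat\tau-\tau_{h-r}).\tag{14}$$
Set $\Delta_r=0$ for $r\ge r_1$.

**Step 3: Lengths $r<h$.** For $r<r_1$, we have $\omega_r^0(t)=2\phi'(r)(h-t)_+$. Split off the term
$$2(\phi'(r)-1)\min\{h-r,(h-t)_+\}.$$
The remainder is nonnegative and nonincreasing. Apply Lemma 9(c), averaged over $\nu$, to this term, and Lemma 9(a) to the remainder. It follows that $\omega_r^0$ pays for $\chi_r^0+\Delta_r$.

Next, for $0<r<h$, define
$$\ell(r)=h\Big(\frac1M\int_0^rs\,k(s)\,ds\Big)^{1/2}.$$
Since $k$ is nonincreasing, so is $\ell(r)/r$. Therefore $r\le\ell(r)\le h$.

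Let $Q_y(\ell)=[\,y-\ell y/h,\ y+\ell(h-y)/h\,]$. This interval has length $\ell$, and $\int_0^h\mathbf 1_{Q_y(\ell)}\,d\ell=\frac{h^2}2\tau_y$. By Lemma 9(b), $k(r)\mathbf 1\{t\le h\}$ pays for
$$\chi_r^1=\frac{r\,k(r)}{\ell(r)}\int\mathbf 1_{Q_y(\ell(r))}\,\nu(dy).$$
The substitution $r\,k(r)\,dr=2M\ell\,d\ell/h^2$ gives $\int_0^h\chi_r^1\,dr=M\hat\tau$.

For $r<h$, we take $\chi_r=\chi^0_r+\Delta_r+\chi^1_r$.

**Step 4: Lengths $r\ge h$.** Let $\vartheta=h^{-1}\int y\,\nu(dy)\in(0,1)$, and define
$$\bar\omega_r(t)=\omega_r(t)\,\mathbf 1\{t\le h+(1-\vartheta)(r-h)\},\qquad \chi_r(t)=\bar\omega_r(t)-\bar\omega_r(t+r).$$
By Lemma 9(a), $\omega_r$ pays for $\chi_r$. For $t\le h$, we have
$$\chi_r(t)\ \ge\ \chi^0_r(t)+k(r)\,\mathbf 1\{t>-\vartheta(r-h)\}.\tag{15}$$
Together with (14), this proves $P\ge0$ on $[0,h]$.

**Step 5: Outside $[0,h]$.** Let $x>0$. By (15) and the concavity of $B$ on $(-\infty,h-r_1]$,
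$$P(-x)\ \ge\ -B(-x)-\int_h^{h+x/\vartheta}k(r)\,dr\ \ge\ x\Big(B'(0)-\frac{k(h)}\vartheta\Big).\tag{16}$$

On the other side, $\chi_r(h+x)=\omega_r(h+x)$ whenever $r\ge h+x/(1-\vartheta)$. By (4), (5) and the convexity of $L$,
$$P(h+x)\ \ge\ L\Big(h+x,\ h+\frac x{1-\vartheta}\Big)-L(h,h)\ \ge\ x\Big(\lambda-2D(h)-\frac{k(h)}{1-\vartheta}\Big).\tag{17}$$

It remains to show that the two coefficients of $x$ are nonnegative. Derivatives at $0$ and $h$ are taken from inside $[0,h]$. Since $M\ge k(h)h^2/2$, Jensen's inequality gives
$$M\hat\tau'(0)\ge\frac{k(h)}\vartheta,\qquad -M\hat\tau'(h)\ge\frac{k(h)}{1-\vartheta}.$$
The slopes of the triangles give $\Delta_r'(0)\ge0$ and $\Delta_r'(h)\le2\phi'(r)$.

By (14), we get $B'(0)\ge k(h)/\vartheta$, which settles (16). By (13) and (14),
$$2A-\lambda=B'(h)\le-\frac{k(h)}{1-\vartheta}+2\phi(r_1).$$
Since $\phi(r_1)\le\min\{A,\phi(h)\}$, we have $A-\phi(r_1)\ge D(h)$. This settles (17). ∎

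### B.4 Proof of Theorem 2

Let $t_0=H-\lambda-\frac32\bar\phi$. For $t\le t_0$ and $j\le\bar\phi$,
$$\big(H-\tfrac\lambda2-t-j\big)^2\ge\tfrac14(\lambda+\bar\phi)^2\ge\lambda j .$$
Thus $L(t,\infty)\ge0>\Lambda$ for $t\le t_0$. Lemma 10 therefore remains true after we set $\chi_r=0$ on $(-\infty,t_0]$.

Applying (7) with $v=t_0+r$ then gives
$$\|\chi_r\|_1\le\int_{t_0}^{t_0+r}\omega_r\le r\,\phi'(r)\,(2\lambda+3\bar\phi).$$

Insert Lemma 8 into (6). All integrands are bounded below, so the integrals may be exchanged. By Lemma 10,
$$\mathcal R-\lambda(\mathcal I-I_0)\ \ge\ \Lambda(\lambda)-\kappa\int_0^{\bar s}\frac{\|\chi_r\|_1}r\,dr\ \ge\ \Lambda(\lambda)-\kappa\bar\phi\,(2\lambda+3\bar\phi).$$
This is the lower bound in part 3. It extends to lotteries by averaging.

For part 2, put $\delta=\mathcal I-I_0-2\kappa\bar\phi$, which is less than $\bar\phi$. The bound reads
$$\mathcal R+3\kappa\bar\phi^2\ge\Lambda(\lambda)+\lambda\delta .$$
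If $\delta>0$, choose $\lambda$ as in Lemma 5(a). If $\delta\le0$, the claim follows from $\mathcal R\ge0$. ∎

## Appendix C: Proof of Corollary 3

**Small gains.** As $s\to0$, we have $\psi(s)\sim\sqrt{2c_0s}$, where $c_0=\mu^2\gamma^2/W^3$. Note also that $S+J=H-D(S)$.

Suppose that $H\to0$ and $\rho(H)/h\to0$. Then $D(S)$ vanishes with probability tending to one, so
$$\mathbb EJ+\frac h2\sim H,\qquad\operatorname{var}(S+J)\sim\mathbb ED(S)^2\sim\frac{H^4}{12c_0h}.$$
The expression $(\delta+h/2)^4/(12c_0h)$ is minimized at $h=2\delta/3$, where it equals $32\delta^3/(81c_0)$. This proves the upper bound. The matching lower bound follows once we show that minimizers lie in this regime.

A minimizer has $\delta=\mathbb EJ\ge\mathbb E\min\{\phi(S),h-S\}$, so $h\to0$. Suppose that $\rho(H)/h$ does not tend to zero. Along a subsequence, $(S+J)/\psi(h)$ then converges boundedly to $\sqrt{\min\{T,c\}}$, where $T=S/h$ and $c\in(0,1]$. The variance of $S+J$ is then at least a constant times its squared mean, and hence at least a constant times $\delta^2$. This contradicts the upper bound. So $\rho(H)/h\to0$, and therefore $H\to0$.

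**Large gains.** We have $\bar\phi-\mathbb EJ\ge h^{-1}\int_0^h(\bar\phi-\phi)$, with equality when $H\ge\psi(h)$. For $\delta$ near $\bar\phi$, the least feasible $h$ is therefore $\int_0^{\bar s}(\bar\phi-\phi)/(\bar\phi-\delta)$. When $H>h$, we have $0\le J\le\bar\phi$, so $\operatorname{var}(S+J)=h^2/12+O(h)$. The claim follows.

**Affine rules.** A rule with gradient $w'\ne0$ induces the common action $a=w'/|w'|$. Hence
$$\delta\le\mu|a-a^*|\le\frac{2\mu}W|w'-w|\le2|w'-w| .$$
By (1), $\mathcal R\ge\sigma^2|w'-w|^2\ge\sigma^2\delta^2/4$. ∎

## Appendix D: Proof of Theorem 4

Let $K$ bound both gradients. Measure features, scores and outcomes in units of $\sqrt b$. By (1), the objective is then the mean of an individual *loss*: the squared residual minus $\lambda$ times the improvement. This loss is at least $-\lambda K$. Also, $-\lambda K\le\Lambda^*\le0$. The function $\Lambda^*$ is measurable, being an infimum of continuous functions on the open set $\{\mu\gamma>0\}$.

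Fix $N$. Within distance $O(N\sqrt b)$ of a point $z_0$, replace $G$ and $\Xi$ by their linearizations at $z_0$. Best responses do not change, since they depend only on $f$ as a function of $z$. Residuals and improvements change by $o(1)$ in the new units as $b\to0$. This holds uniformly over mechanisms, and over $z_0$ in a compact set.

**Lower bound.** Let $\varphi_{z_0}$ be a fixed smooth bump density, centered at $z_0$ and scaled to radius $N\sqrt b$. In the new units it has $\kappa=O(1/N)$.

By Theorem 2, the linearized loss has mean at least $\Lambda^*(z_0)-O(1/N)$ under $\varphi_{z_0}$. When $\mu\gamma=0$, this bound is immediate.

The true loss obeys the same bound up to $o(1)$. Indeed, if its mean squared residual exceeds $\lambda K$, then its mean is nonnegative. Otherwise, the triangle inequality in $L^2$ shows that the two means differ by $o(1)$.

Let $p$ be the density of $Z$. Choose a continuous, compactly supported $p_0$ with $0\le p_0\le(p-\zeta)_+$ for some $\zeta>0$. For small $b$, uniform continuity gives $\int p_0(z_0)\varphi_{z_0}\,dz_0\le p$. Every mechanism therefore has mean loss at least
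$$\int p_0\Lambda^*-\lambda K\Big(1-\int p_0\Big)-O(1/N)-o(1).$$
Let $b\to0$, then $N\to\infty$, and then $\int p_0\to1$.

**Upper bound.** Cover a large cube by grid cells of side $N\sqrt b$. In each cell, choose a point $z_0$ at which $\Lambda^*$ is within $1/N$ of its infimum over the cell.

On that cell, use a graded rule whose parameters minimize the second program in (2) for the linearization at $z_0$, with $\varepsilon\le1/N$. If $\mu\gamma=0$, use instead the linearized predictor, shifted to have zero residual. Outside the cells, use $m$. On cell boundaries, take the largest adjacent value. The resulting rule is upper semicontinuous, so it admits a Borel selection of best responses.

The parameters of these rules are uniformly bounded. Indeed, $\operatorname{var}(S+J)\le\lambda K$ and $0\le J\le K$, so $h/\sqrt{12}\le\sqrt{\lambda K}+K$. For small $b$, it follows that $f-m$ and the individual loss are bounded in the new units, by constants independent of $N$.

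An individual farther than $\sqrt b$ from the boundary of their cell responds to that cell's rule alone. By Lemma 6, some offset in each cell gives these individuals mean loss at most $\Lambda^*(z_0)+O(1/N)+o(1)$. The other individuals in the cells have total probability $O(1/N)$, since $p$ is bounded near the large cube.

Let $b\to0$, then $N\to\infty$, and finally let the cube exhaust $\mathbb R^n$. The limit superior is at most $\mathbb E\Lambda^*(Z)$. ∎
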